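# Recursive Models without Error Accumulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursion lets a language model with polynomial context solve every problem in EXPTIME, provided that the model never makes a mistake. Trained models do make mistakes, and may repeat them when asked again. We prove that recursion keeps its full power in this situation. For any fixed $\gamma>0$, every recursive model can be reorganized, with polynomial overhead in context and depth, so that a generator that mishandles a fraction $\varepsilon\le 1/2-\gamma$ of the subtasks gives a wrong final answer with probability at most $(1+\gamma)\varepsilon$. An adversary chooses the mishandled subtasks, and the bound is independent of the horizon. The scaffold only enforces resource limits, so all error correction is done by the faulty generator. Summarization, and recursion without these limits, fail after $O(1/\varepsilon)$ distinct steps. The same construction gives an adversarial form of von Neumann's fault-tolerance theorem. On encoded inputs, every circuit can be made to survive a constant fraction of worst-case faults in every layer, with bounded fan-in, polynomial size and polylogarithmic overhead in depth.

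## 1 Introduction

Long computations strain a language model in two ways. They outgrow its context, and they give it many opportunities to make a mistake. The first problem has a clean theoretical answer. With polynomial context, summarization reaches PSPACE (Yang et al., 2025), and a model that calls itself in isolated contexts reaches EXPTIME (Yang, Srebro and Li, 2026). Both constructions need every step to be correct.

The second problem is less well understood. A per-step error rate $\varepsilon$ usually limits the horizon to about $1/\varepsilon$ steps (Ross and Bagnell, 2010; Dziri et al., 2023). Voting helps when repeated attempts fail independently (von Neumann, 1956; Meyerson et al., 2025). Training, however, promises only that the model is right on most contexts from some distribution. On the others it may be wrong every time, and a long computation is likely to visit them.

Yang, Srebro and Li (2026) name error accumulation as a risk of deep recursion, and suggest that isolating contexts may partly contain it. This leaves basic questions open. How much of the power of recursion survives a constant error rate? Can an unreliable model correct its own systematic errors? Does the choice of scaffold matter?

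In this work we show that errors need not accumulate at all (Theorem 1). Any recursive computation can be reorganized into subtasks that each make a constant number of calls and return one token. If an arbitrary set of up to 49% of these subtasks is mishandled, the final answer is wrong barely more often than a single subtask is. In particular, accuracy on independently sampled single steps controls end-to-end accuracy up to a constant factor, even for EXPTIME-complete problems (Corollary 2).

The scaffold does matter. Ours is call/return with limits on depth, calls and answer length. At any constant error rate, summarization and unrestricted call/return both fall to ZPP (Theorem 3). So the minimal recursive model, which is optimal for a perfect generator, loses its long horizon with an imperfect one, and a few resource limits restore it.

The proof rests on a way of computing inside an error-correcting code spanned by minors of matrices. It applies to ordinary circuits as well (Theorem 4). To our knowledge, this is the first polynomial-size, bounded fan-in simulation of general circuits that tolerates a constant fraction of adversarial faults in every layer.

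## 2 Recursive Models with Errors

**Recursive Model.** We follow Yang, Srebro and Li (2026). A *generator* is a deterministic map $f$ from contexts to token sequences. A *frame* begins with a prompt and invokes $f$ repeatedly. If the output ends in a call, a child frame starts on the enclosed prompt, and the child's answer replaces the call in the parent's context. If the output ends in a return, the frame ends with the enclosed answer.

The class $\mathsf{RM}(S,D)$ contains the languages decided in this way by a constant-size, logarithmic-precision Transformer with contexts of length $S(n)$ and stack depth $D(n)$. We use only that one invocation takes time $\mathrm{poly}(S)$. For $S(n)\ge n$, those authors prove
$$
\mathsf{TIME}(2^{O(S)})\subseteq \mathsf{RM}(O(S),2^{O(S)}),\qquad \mathsf{SPACE}(S)\subseteq\mathsf{RM}(O(S),O(1)).
$$
A halting run never has the same prompt twice on its stack, so we assume $D\le 2^{O(S)}$. We also assume that $S$ and $D$ are computable in time $\mathrm{poly}(S)$.

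**Guards.** A faulty generator may recurse forever or return arbitrary text. The following limits contain such behavior.

**Definition 1 (Guarded Recursive Model).** A guarded model has a depth limit, a call budget $B$, and a finite set $\mathcal A$ of answer tokens.

1. A call made at the depth limit is answered by a special token $\bot$.
2. A frame that attempts more than $B$ calls, overflows its context, or produces ill-formed output ends with answer $\bot$.
3. An answer that is not a single token of $\mathcal A$ is replaced by $\bot$.

The guards do not vote, compare answers or check correctness. The generator is not told its depth.

**Subtasks and Errors.** On input $x$, our *reference generator* $f$ uses prompts $x\#v$. The *subtask name* $v$ is a bit string whose length depends only on $|x|$. Each reference frame makes exactly $B$ calls. The *contexts of $v$* are those on which this frame invokes $f$, as the answers received so far range over all sequences of at most $B$ tokens from $\mathcal A\cup\{\bot\}$. Execution starts at a uniformly random name, and a fixed labelling of $\mathcal A$ turns the root's answer into a decision.

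**Definition 2 (Local and End-to-End Error).** Let $\hat f$ be any generator. It *mishandles* $v$ if it differs from $f$ on some context of $v$. The local error $\varepsilon_x(\hat f)$ is the fraction of names that it mishandles. The end-to-end error $\mathrm{err}_x(\hat f)$ is the probability, over the root name, that the guarded run of $\hat f$ fails to give the correct decision on $x$.

Nothing else is assumed about $\hat f$. It may know the input and the whole construction, and it may behave arbitrarily on all other contexts.

## 3 Computational Power under Errors

### 3.1 Main Result

**Theorem 1 (Robust Recursive Models).** *Let $0<\gamma<1/2$, $S(n)\ge n$ and $L\in\mathsf{RM}(S,D)$. There is a guarded model for $L$ with context length $\mathrm{poly}(S)$, depth limit $D\cdot\mathrm{poly}(S)$, constant $B$ and $|\mathcal A|$, and a reference generator computable in time $\mathrm{poly}(S)$, such that for every input $x$ and every generator $\hat f$,*
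$$
\varepsilon_x(\hat f)\le \tfrac12-\gamma\quad\Longrightarrow\quad \mathrm{err}_x(\hat f)\le(1+\gamma)\,\varepsilon_x(\hat f).
$$

Thus polynomial context suffices to decide all of EXPTIME robustly. For PSPACE, the depth is polynomial too. The proof is in Appendices A and B.

**Remark 1: Sharpness.** The root is itself a subtask, so an end-to-end error of $\varepsilon_x$ is unavoidable. At $\varepsilon_x=1/2$ the root can be wrong half of the time. In the range of the theorem, a majority over independent root names is correct with any desired confidence.

**Remark 2: All inputs at once.** Suppose that the depth guard, in place of $\bot$, supplies a constant number of parities of the encoded input. Then $x$ can be removed from the prompts. The local error no longer depends on $x$, and one average-case guarantee on $\hat f$ gives the conclusion for every input of that length.

**Proof Idea.** We store the table of answers to all subproblems as a linear combination of principal minors of a matrix $M$. A subtask asks for the value of such a function at one point.

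A minor is affine along every line $M+sR$ with $R$ of rank one. These lines are spread out well enough that a constant number of calls reduces the fraction of wrong values by any prescribed constant factor.

Taking a finite difference along a diagonal entry deletes a row and a column from a minor. This takes two calls and stays inside the code. Sequences of such differences can read, move and multiply tables, with a correction after each difference. Finally, we store the program counter in the code too. Every depth then uses the same subtasks, so the adversary cannot concentrate its errors on one stage of the computation.

### 3.2 Learning from Single Steps

Fix any distribution on inputs of length $n$. To draw a *single-step example*, sample $x$, a uniform name $v$, and a uniform sequence of at most $B$ answers. Output the resulting context, labelled with the value of $f$. This takes time $\mathrm{poly}(S)$ and does not require solving the instance.

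**Corollary 2 (Horizon-Free Generalization).** *Take $\gamma=1/4$ in Theorem 1. There is a constant $C$, independent of $n$, such that every generator with error $\eta$ on single-step examples satisfies $\mathbb E_x\,\mathrm{err}_x\le C\eta$.*

*Proof.* There are $C_0=\sum_{j\le B}(|\mathcal A|+1)^j$ answer sequences, so $\mathbb E_x\,\varepsilon_x\le C_0\eta$. Also $\mathrm{err}_x\le4\varepsilon_x$. This follows from Theorem 1 if $\varepsilon_x\le1/4$, and is trivial otherwise. Take $C=4C_0$. ∎

### 3.3 No Recursion and Unguarded Recursion

A *single-context model* invokes the generator, rewrites its output by a fixed rule such as summarization, and repeats until the generator returns an answer. Neither this model nor unguarded recursion has a guarantee like Corollary 2, however the reasoning and the test distribution are designed.

**Theorem 3 (Short Horizons).** *Consider a single-context model or an unguarded recursive model with bounded context, generator $f$, a fixed input and a random root prompt. Let $\mu$ be any distribution on its contexts, and let $0<\varepsilon<1$. Suppose that with probability $p$ the run invokes $f$ on at least $30/\varepsilon$ distinct contexts. Then some $\hat f$ with $\mu(\hat f\ne f)\le\varepsilon$ fails to return the correct answer with probability at least $0.85p$.*

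*In particular, suppose that such a model has polynomial context and a polynomial-time generator, and decides $L$ correctly from every root name. Suppose also that for some constant $\varepsilon>0$, every input has a $\mu$ under which all such $\hat f$ fail with probability at most $1/2$. Then $L\in\mathsf{ZPP}$.*

The proof is in Appendix C. With polynomial context, the comparison is as follows.

| Scaffold | Perfect generator | Constant error rate |
|---|---|---|
| Summarization | PSPACE | within ZPP |
| Unguarded recursion | EXPTIME | within ZPP |
| Guarded recursion | EXPTIME | EXPTIME |

The upper bounds in the last row follow by tabulating the answer for each prompt and remaining depth.

## 4 Generalization to Circuits

A circuit is *layered* if each gate reads only the preceding layer. A *fault* replaces the output of a gate by an arbitrary value. Distance means relative Hamming distance. Inputs must be encoded, since otherwise a few faults in the first layer could erase an input bit.

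**Theorem 4 (Adversarial Fault Tolerance).** *For every $0<\gamma<1/2$ there are a finite alphabet $\mathcal A$ and a constant $B$ with the following property. For every $W\ge2$ there is an encoding $E:\{0,1\}^W\to\mathcal A^N$ with $N=W^{O(1)}$. It can be computed, and decoded from distance $1/2-\gamma/2$, in polynomial time.*

*Let $C:\{0,1\}^W\to\{0,1\}^W$ be a layered circuit of width $W$ and depth $d$, with fan-in and fan-out at most two. In polynomial time one can build a layered circuit $C'$ over $\mathcal A$ such that:*

1. *$C'$ has width $N$, depth $O(d\log^2W)$, and fan-in and fan-out at most $B$.*
2. *If $\varepsilon\le1/2-\gamma$, the input is within distance $\varepsilon$ of $E(x)$, and each layer has at most $\varepsilon N$ faults, then the output is within distance $(1+\gamma)\varepsilon$ of $E(C(x))$.*

The encoding does not depend on $C$, and the faults may be chosen adaptively in each layer. The proof is in Appendix D.

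Boolean gates suffice for a smaller constant threshold. Take $\gamma=1/4$ and replace every gate by a layered Boolean circuit, all of the same constant width and depth, with $c$ gates each. A fault fraction of $1/(4c)$ in each Boolean layer then spoils at most a quarter of the original gates in any layer.

## 5 Discussion

### 5.1 Inference Cost

Theorem 1 concerns computational power, and its constants are large. The number of invocations is exponential in the depth limit, as it is in the deep construction of Yang, Srebro and Li (2026). Caching answers by prompt and remaining depth reduces it to $2^{\mathrm{poly}(S)}$ without changing any answer. We do not know whether context $O(S)$ can replace $\mathrm{poly}(S)$.

### 5.2 What Is Trusted

Only the stack, the guards and the choice of the root name are reliable. Some restriction of this kind is needed, because a scaffold that runs arbitrary trusted code could solve the problem without the generator.

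Accuracy is measured on the subtasks that we construct. The theorem does not say that a model's spontaneous decompositions are robust. It also counts errors per subtask or invocation, each of which may contain $\mathrm{poly}(S)$ tokens.

## 6 Related Work

**Recursion and Errors in Language Models.** The equivalence of bounded local space plus a stack with exponential time goes back to Cook (1971). Yang, Srebro and Li (2026) realize it with Transformers, and Yang, Li, McAllester and Srebro (2026) study how isolated contexts help out-of-domain generalization. Ross and Bagnell (2010) analyze compounding errors for a given task. Meyerson et al. (2025) combine decomposition with voting, which needs the right answer to be favored at every step. We redesign the decomposition so that a constant fraction of the steps may always be wrong.

**Fault-Tolerant Computation.** The theorem of von Neumann (1956) assumes random faults. Gál and Szegedy (1995) introduced the model with a constant fraction of adversarial faults per level. They treated symmetric functions, under a relaxed notion of correctness for unencoded inputs. Expander codes (Sipser and Spielman, 1996) allow data to be stored under such faults. Spielman (1996) computes on polynomial codes using degree reduction and hypercube routing. Appendix D follows that outline, but the worst-case fault fraction tolerated there tends to zero with the size. Anshu, Breuckmann and Nguyen (2024) connect adversarial fault tolerance to quantum PCPs. We also recall recent product-code schemes that tolerate $N^{1-o(1)}$ adversarial faults per layer.

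**Self-Correction and Codes.** Correction along lines comes from random self-reducibility (Beaver and Feigenbaum, 1990; Lipton, 1991). Trevisan and Vadhan (2007) combine it with downward self-reducibility for PSPACE. That approach uses a growing number of queries and of separate stages, whereas Corollary 2 needs both to be constant.

Codes spanned by minors are the affine Grassmann codes of Beelen, Ghorpade and Høholdt (2010). Golowich (2023) builds expanders from low-rank matrices. We recall that recent work on abelian Cayley high-dimensional expanders uses algebraic curves to obtain many functions that are affine along expanding directions, and we do not claim that ingredient as new. Lemma 6 uses the zig-zag estimate of Reingold, Vadhan and Wigderson (2002). Computing through code automorphisms appears in Grassl and Roetteler (2013). Our contribution is to carry out general computation inside this code by steps of constant locality, including by a single step that is the same at all times.

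## 7 Conclusion

Recursion with simple resource limits retains all of EXPTIME when nearly half of its subtasks are mishandled adversarially, and its final error is essentially the error of one subtask. Under the same kind of errors, summarization and unguarded recursion are confined to constant horizons. Long-horizon reasoning therefore does not require per-step accuracy to improve with the horizon.

## References

- Anshu, A., Breuckmann, N. P. and Nguyen, Q. T. Circuit-to-Hamiltonian from tensor networks and fault tolerance. *STOC*, 2024.
- Beaver, D. and Feigenbaum, J. Hiding instances in multioracle queries. *STACS*, 1990.
- Beelen, P., Ghorpade, S. R. and Høholdt, T. Affine Grassmann codes. *IEEE Trans. Inf. Theory*, 2010.
- Beneš, V. E. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.
- Chandra, A. K., Kozen, D. C. and Stockmeyer, L. J. Alternation. *J. ACM*, 1981.
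- Cook, S. A. Characterizations of pushdown machines in terms of time-bounded computers. *J. ACM*, 1971.
- Dziri, N. et al. Faith and fate: Limits of Transformers on compositionality. *NeurIPS*, 2023.
- Gabber, O. and Galil, Z. Explicit constructions of linear-sized superconcentrators. *JCSS*, 1981.
- Gál, A. and Szegedy, M. Fault tolerant circuits and probabilistically checkable proofs. *Structure in Complexity Theory*, 1995.
- Garcia, A. and Stichtenoth, H. On the asymptotic behaviour of some towers of function fields over finite fields. *J. Number Theory*, 1996.
- Golowich, L. From Grassmannian to simplicial high-dimensional expanders. *FOCS*, 2023.
- Grassl, M. and Roetteler, M. Leveraging automorphisms of quantum codes for fault-tolerant quantum computation. *ISIT*, 2013.
- Lipton, R. J. New directions in testing. *Distributed Computing and Cryptography*, 1991.
- Meyerson, E. et al. Solving a million-step LLM task with zero errors. Preprint, 2025.
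- Reingold, O., Vadhan, S. and Wigderson, A. Entropy waves, the zig-zag graph product, and new constant-degree expanders. *Ann. Math.*, 2002.
- Ross, S. and Bagnell, J. A. Efficient reductions for imitation learning. *AISTATS*, 2010.
- Shum, K. W., Aleshnikov, I., Kumar, P. V., Stichtenoth, H. and Deolalikar, V. A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert–Varshamov bound. *IEEE Trans. Inf. Theory*, 2001.
- Sipser, M. and Spielman, D. A. Expander codes. *IEEE Trans. Inf. Theory*, 1996.
- Spielman, D. A. Highly fault-tolerant parallel computation. *FOCS*, 1996.
- Trevisan, L. and Vadhan, S. Pseudorandomness and average-case complexity via uniform reductions. *Computational Complexity*, 2007.
- von Neumann, J. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.
- Yang, C., Li, Z., McAllester, D. and Srebro, N. Recursive language models generalize out of domain. arXiv:2609.20831, 2026.
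- Yang, C., Srebro, N. and Li, Z. Recursive models for long-horizon reasoning. *ICML*, 2026. arXiv:2603.02112.
- Yang, C., Srebro, N., McAllester, D. and Li, Z. PENCIL: Long thoughts with short memory. arXiv:2503.14337, 2025.

## A Preliminaries: A Code of Minors

### A.1 Matrix Spaces

Fix $0<\lambda<1$. Let $\ell$ be the least power of two with $\ell-1\ge4/\lambda$, and let $\mathbb F$ be the field of size $q=\ell^2$. Then $q$ depends only on $\lambda$, and $2/q\le\lambda$.

Let $r\ge2$. Matrices are over $\mathbb F$, with rows and columns indexed by $\mathbb Z_r\times\{0,1\}$. The matrix $E_{i,c}$ has a $1$ in diagonal position $(i,c)$ and zeros elsewhere.

**Definition 3.** A *$\lambda$-system* is a linear space $\mathcal M$ of matrices containing every $E_{i,c}$, together with a list $\mathcal R$ of elements of $\mathcal M$ of rank at most one. Every nonzero linear functional on $\mathcal M$ must vanish on at most a $\lambda$ fraction of $\mathcal R$.

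**Lemma 5.** *(a) The space of all matrices, with the list of products $uw^\top$ over all $u,w\in\mathbb F^{2r}$, is a $\lambda$-system.*

*(b) A $\lambda$-system with $\dim\mathcal M\le|\mathcal R|\le2qr$ can be computed in time $\mathrm{poly}(r)$.*

*Proof.* (a) A nonzero functional sends $uw^\top$ to $u^\top Aw$ for some $A\neq0$. We have $Aw=0$ with probability at most $1/q$. Given $Aw\ne0$, we have $u^\top Aw=0$ with probability $1/q$.

(b) We use the following result. For every $i\ge1$ there is a function field over $\mathbb F$ of genus at most $\ell^i$, with a rational place $P_\infty$ and at least $(\ell-1)\ell^i$ further rational places (Garcia and Stichtenoth, 1996). Generator matrices of the codes obtained by evaluating the spaces $\mathcal L(sP_\infty)$ at these $(\ell-1)\ell^i$ places can be computed in polynomial time (Shum et al., 2001).

Take the least $i$ with $\ell^i\ge2r$. The number of evaluation places is at most $2qr$. By Riemann–Roch, $\mathcal L(2\ell^iP_\infty)$ contains $2r$ independent functions. Let $u_j\in\mathbb F^{2r}$ be the vector of their values at the $j$-th place. A nonzero function in this space has at most $2\ell^i$ zeros, so the $u_j$ span $\mathbb F^{2r}$. After a change of basis they include the standard basis.

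Let $\mathcal R=(u_ju_j^\top)_j$, and let $\mathcal M$ be its span. It contains all the diagonal units. The values of a nonzero functional on $\mathcal R$ are the evaluations of a nonzero function in $\mathcal L(4\ell^iP_\infty)$. The fraction of zeros is therefore at most $4/(\ell-1)\le\lambda$. ∎

Theorem 1 uses only part (a).

### A.2 Codewords

Fix a $\lambda$-system. For $I\subseteq\mathbb Z_r\times\{0,1\}$, let $m_I(M)$ be the principal minor of $M$ on $I$, with $m_\emptyset=1$. Define commuting operators on functions $\varphi:\mathcal M\to\mathbb F$ by
$$
(\Delta_{i,c}\varphi)(M)=\varphi(M+E_{i,c})-\varphi(M).
$$
By cofactor expansion, $\Delta_{i,c}m_I$ equals $m_{I\setminus\{(i,c)\}}$ if $(i,c)\in I$, and $0$ otherwise.

For an address $a=a_0\cdots a_{r-1}\in\{0,1\}^r$, let $e_a$ be the minor on $\{(i,a_i):i\in\mathbb Z_r\}$, and let $\Delta_a=\prod_i\Delta_{i,a_i}$. Writing $\bar a$ for the bitwise complement, we have
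$$
\Delta_a e_{a'}=\mathbf 1[a=a'],\qquad \Delta_{\bar a}\det=e_a. \tag{1}
$$
A table $T:\{0,1\}^r\to\mathbb F$ is encoded as $\mathrm{Enc}(T)=\sum_aT(a)e_a$. By (1), $\Delta_a\mathrm{Enc}(T)$ is the constant function $T(a)$.

To multiply tables we use three matrices. Let $\Omega=\mathcal M^3$, with points $P=(M_1,M_2,M_3)$. The *code* $\mathcal C$ is the linear span of the functions
$$
m_{I_1}(M_1)\,m_{I_2}(M_2)\,m_{I_3}(M_3).
$$
We write $\Delta^j$ for a difference applied to $M_j$. These operators preserve $\mathcal C$.

If $R$ has rank at most one, then $m_I(M+sR)$ has degree at most one in $s$. Indeed, when the determinant is expanded by columns, every term with two columns from $R$ vanishes. Call $V=(s_1R,s_2R,s_3R)$, with $R\in\mathcal R$ and $s_j\in\mathbb F$, a *direction*. Every function in $\mathcal C$ thus has degree at most three on every line $s\mapsto P+sV$.

### A.3 Local Correction

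Let $n_0=|\mathcal R|q^3$ and $\mathcal Z=\mathbb Z_{n_0}^2$. The first coordinate of $z\in\mathcal Z$ names a tuple $(R,s_1,s_2,s_3)$, and hence a direction $V_z$.

There is a regular undirected multigraph on $\mathcal Z$ whose degree depends only on $\lambda$ and whose nontrivial normalized eigenvalues have absolute value at most $\sqrt\lambda$. Its neighbors are computable in time $\mathrm{polylog}(n_0)$. A fixed power of the lazy Margulis graph has these properties (Gabber and Galil, 1981).

The set of *nodes* is $\mathcal V=\Omega\times\mathcal Z$. A *word* with $k$ registers is a map $y:\mathcal V\to\mathbb F^k$. We identify $F\in\mathcal C^k$ with the word $(P,z)\mapsto F(P)$. The distance between two words is the fraction of nodes at which they differ.

Define $\mathrm{Dec}(y)$ at the node $(P,z)$ as follows.

1. Read $y(P+sV_z,z')$ for all $s\in\mathbb F$ and all neighbors $z'$ of $z$, with multiplicity.
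2. Choose a polynomial map $\phi:\mathbb F\to\mathbb F^k$ of degree at most three that agrees with the most readings, breaking ties by a fixed rule.
3. Output $\phi(0)$.

**Lemma 6 (Error Reduction).** *Suppose $\lambda\le\gamma/3$, $F\in\mathcal C^k$, and $\mathrm{dist}(y,F)=\delta\le1/2-\gamma/2$. Then $\mathrm{dist}(\mathrm{Dec}(y),F)\le144\lambda\delta/\gamma^2$.*

*Proof.* Let $\mathcal E$ be the set of nodes where $y\neq F$, and let $g=\mathbf 1_{\mathcal E}-\delta$. Under the uniform measure on $\mathcal V$, the function $g$ has mean zero and $\|g\|_2^2\le\delta$.

We use three averaging operators. The operator $H$ averages over the neighbors of $z$, the operator $J$ averages over all of $\mathcal Z$, and
$$
(\Pi u)(P,z)=\mathbb E_{s\in\mathbb F}\,u(P+sV_z,z).
$$
We have $\|H-J\|\le\sqrt\lambda$. The operator $\Pi$ is an orthogonal projection, since it averages over a group action. The fraction of wrong readings at each node is given by $\Pi H\mathbf 1_{\mathcal E}=\delta+\Pi Hg$.

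Put $u=Jg$, a function of $P$ alone with mean zero. Expanding in additive characters of $\Omega$ gives
$$
\|\Pi u\|_2^2=\langle u,\Pi u\rangle=\sum_{\chi\ne1}|\hat u(\chi)|^2\;\mathbb E_{s,z}\,\chi(sV_z).
$$
Each $\chi\neq1$ is a fixed nontrivial character of $\mathbb F$ applied to $\sum_j\Lambda_j(M_j)$, for linear functionals $\Lambda_j$ that are not all zero. Hence
$$
\mathbb E_{s,z}\,\chi(sV_z)=\Pr\Big[\sum_js_j\Lambda_j(R)=0\Big]\le\lambda+\frac1q\le2\lambda .
$$
It follows that
$$
\|\Pi Hg\|_2\le\|\Pi Jg\|_2+\|(H-J)g\|_2\le3\sqrt{\lambda\delta}.
$$
By Chebyshev's inequality, $\Pi Hg\ge\gamma/4$ on at most a $144\lambda\delta/\gamma^2$ fraction of the nodes.

At any other node, the fraction $\rho$ of wrong readings satisfies $\rho<1/2-\gamma/4\le1/2-3/(2q)$. The polynomial $s\mapsto F(P+sV_z)$ agrees with a $1-\rho$ fraction of the readings. Any other candidate equals it for at most three values of $s$, and so agrees with at most a $\rho+3/q<1-\rho$ fraction. The output is therefore $F(P)$. ∎

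### A.4 Protected Steps

A *$b$-local step* is a map on functions $F:\Omega\to\mathbb F^k$ of the form
$$
\Psi(F)(P)=\psi_P\big(F(\pi_1P),\dots,F(\pi_bP)\big),
$$
where the $\pi_j$ are permutations of $\Omega$ and the $\psi_P$ are arbitrary functions. Its *protected version* acts on words by
$$
\Phi(y)(P,z)=\psi_P\big(\mathrm{Dec}(y)(\pi_1P,z),\dots,\mathrm{Dec}(y)(\pi_bP,z)\big).
$$
Let $B$ be $bq$ times the degree of the graph on $\mathcal Z$. Counting multiplicity, each node reads $B$ nodes and is read $B$ times.

**Lemma 7 (Stability).** *Let $\lambda=\gamma^3/(288b)$ and $\varepsilon\le1/2-\gamma$. Suppose $F_0,F_1,\ldots$ all lie in $\mathcal C^k$, and $F_{t+1}=\Psi_t(F_t)$ for $b$-local steps $\Psi_t$ with protected versions $\Phi_t$. Let the words $y_t$ satisfy $\mathrm{dist}(y_0,F_0)\le\varepsilon$ and $\mathrm{dist}(y_{t+1},\Phi_t(y_t))\le\varepsilon$. Then for all $t$,*
$$
\mathrm{dist}(y_t,F_t)\le(1+\gamma)\varepsilon,\qquad \mathrm{dist}(\Phi_t(y_t),F_{t+1})\le\gamma\varepsilon .
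$$

*Proof.* The first bound holds at $t=0$. Suppose it holds at time $t$, and let $\delta=\mathrm{dist}(y_t,F_t)$. Then $\delta\le1/2-\gamma/2$, so Lemma 6 gives $\mathrm{dist}(\mathrm{Dec}(y_t),F_t)\le\gamma\delta/(2b)$. A union bound over the $b$ permutations gives $\mathrm{dist}(\Phi_t(y_t),F_{t+1})\le\gamma\delta/2\le\gamma\varepsilon$. The triangle inequality gives the first bound at time $t+1$. ∎

## B Proof of Theorem 1

We reduce the given model to a recurrence on tables, implement the recurrence by repeating one local step, and turn the protected step into a generator.

### B.1 A Recurrence on Tables

**An alternating machine.** We use the standard midpoint argument (Chandra, Kozen and Stockmeyer, 1981). A *frame state* of the given model is either a context or a terminal state recording a returned answer. A *move* consists of one invocation and the call it makes, if any. Terminal states move to themselves. There are $2^{O(S)}$ frame states, so every halting frame ends within $2^{j_0}$ moves, for some $j_0=O(S)$.

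An alternating machine checks the claim "with $d$ stack levels available, $s$ becomes $s'$ after $2^j$ moves" as follows.

- If $d=0$, reject.
- If $j>0$, guess the state after $2^{j-1}$ moves and check both halves universally.
- If $j=0$ and $s$ is terminal, check that $s'=s$.
- Otherwise run the generator on $s$, rejecting if it exceeds the context bound. If it returns, check $s'$ directly. If it makes a call, guess the answer and check that it leads to $s'$. Then check, with parameters $d-1$ and $j_0$, that the child returns this answer.

Applied to the claim that the root accepts, this machine decides $L$. It uses space $\mathrm{poly}(S)$, and all branches halt within $D\cdot\mathrm{poly}(S)$ steps.

**Normal form.** Store the machine's tapes, with head marks and an end marker, on one circular binary tape of length $r=\mathrm{poly}(S)$. Simulate each step by a constant number of sweeps in one direction. We may take the branching to be binary.

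A configuration is now a pair $(p,cw)$. Here $p$ is a control state from a fixed finite set, $c$ is the scanned bit, and $w\in\{0,1\}^{r-1}$. Its successors are $(p',w\beta')$ and $(p'',w\beta'')$, where $p',p'',\beta',\beta''$ depend only on $(p,c)$. Let $g_{p,c}$ be AND, OR, the constant $1$ or the constant $0$, according as $p$ is universal, existential, accepting or rejecting. Halting configurations are assigned arbitrary successors of the same form.

Define Boolean tables by $T^1_p=0$ and
$$
T^{h+1}_p(cw)=g_{p,c}\big(T^h_{p'}(w\beta'),\,T^h_{p''}(w\beta'')\big). \tag{2}
$$
By induction, a configuration from which all branches halt within $j$ steps has its correct value in $T^h$ for all $h\ge j+2$. Let $(p_0,a)$ be the initial configuration on $x$. For some $\tau=D\cdot\mathrm{poly}(S)$, we obtain
$$
T^h_{p_0}(a)=L(x)\qquad\text{for all }h\ge\tau+2. \tag{3}
$$

### B.2 One Step for All Times

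**Rotation.** Use the full matrix space of Lemma 5(a). Define a permutation $\sigma$ of $\mathcal M$ by
$$
(\sigma M)_{(i,c),(i',c')}=M_{(i-1,c),(i'-1,c')}.
$$
Then $m_I(\sigma M)=m_{I-1}(M)$, where $I-1=\{(i-1,c):(i,c)\in I\}$. In particular,
$$
e_{w\beta}(\sigma^{-1}M)=e_{\beta w}(M). \tag{4}
$$
Let $(\Theta\varphi)(M_1,M_2,M_3)=\varphi(\sigma M_1,\sigma M_2,\sigma M_3)$. This operator preserves $\mathcal C$, and on $\mathcal C$ it satisfies
$$
\Theta^r=\mathrm{id},\qquad \Delta^j_{0,c}\,\Theta^i=\Theta^i\,\Delta^j_{i,c}. \tag{5}
$$
Consider $r$ steps, numbered $0,\dots,r-1$, each of which applies differences at position $0$ and then $\Theta$. By (5), their total effect is to apply the differences of step $i$ at position $i$, with no rotation. Below, $\partial^j_c$ abbreviates $\Delta^j_{0,c}$.

**Registers.** The state consists of the following functions on $\Omega$:

- a clock $K$ and an input register $A$;
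- a register $U$ that builds the encoding of the all-ones table;
- a register $Z_{p,c}$ for each pair $(p,c)$;
- a readout register $Y$ and an output register $O$.

In the initial state $F_0$,
$$
K=m_{\{(0,0)\}}(M_3),\qquad A=\sum_{i}a_i\,m_{\{(i,0)\}}(M_3),
$$
and all other registers are zero.

**Update rule.** Put $X^1_p=Z_{p,0}+Z_{p,1}$ and $X^0_p=U-X^1_p$. With $p',p'',\beta',\beta''$ as in (2), define
$$
G_{p,c}(M_1,M_2,M_3)=\sum_{u,u'\in\{0,1\}}g_{p,c}(u,u')\;X^u_{p'}(M_2,M_3,\sigma^{-1}M_1)\;X^{u'}_{p''}(M_3,M_1,\sigma^{-1}M_2).
$$
At each point, compute $\theta=\partial^3_0K$ and $\alpha=\partial^3_0A$, treating any nonzero value as $1$. The step $\Psi$ updates all registers simultaneously as follows.

| Register | New value if $\theta=0$ | New value if $\theta=1$ |
|---|---|---|
| $K$ | $\Theta K$ | $\Theta K$ |
| $A$ | $\Theta A$ | $\Theta A$ |
| $U$ | $\Theta(\partial^3_0+\partial^3_1)U$ | $\Theta(\partial^3_0+\partial^3_1)\det(M_3)$ |
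| $Z_{p,c}$ | $\Theta(\partial^1_0\partial^2_0\partial^3_1+\partial^1_1\partial^2_1\partial^3_0)Z_{p,c}$ | $\Theta\,\partial^1_{\beta'}\partial^2_{\beta''}\partial^3_{1-c}\big[G_{p,c}\cdot\det(M_3)\big]$ |
| $Y$ | $\Theta\,\partial^3_\alpha Y$ | $\Theta\,\partial^3_\alpha X^1_{p_0}$ |
| $O$ | $O$ | $Y$ |

For all choices of $\theta$ and $\alpha$ together, the new value at $P$ uses old values at a bounded number of points. Each is the image of $P$ under a fixed composition of translations, rotations and reorderings of the three matrices. Thus $\Psi$ is $b$-local. Both $b$ and the number $k$ of registers are independent of $r$ and $q$. We may therefore now fix $\lambda=\gamma^3/(288b)$, which fixes $q$.

**Lemma 8 (Correctness without Faults).** *Let $F_t=\Psi^t(F_0)$. Then $F_t\in\mathcal C^k$ for all $t$. For $t\ge(\tau+3)r+1$, its register $O$ is the constant function $L(x)$.*

*Proof.* At time $t$, the registers $K$ and $A$ have been rotated $t$ times. So $\theta$ is the constant $\mathbf 1[r\mid t]$, and $\alpha$ is the constant $a_{t\bmod r}$. Call the steps from time $hr$ to time $(h+1)r$ *round $h$*. The last column of the table applies exactly at the first step of each round.

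By (5) and (1), every round ends with
$$
U=\prod_i(\Delta^3_{i,0}+\Delta^3_{i,1})\det(M_3)=\sum_{a'}e_{a'}(M_3)=\mathrm{Enc}(\mathbf 1)(M_3).
$$

We claim that $X^1_p=\mathrm{Enc}(T^h_p)(M_3)$ at time $hr$, for all $h\ge1$. At time $0$ we have $G_{p,c}=0$, so the claim holds for $h=1$.

Suppose it holds for $h$. At time $hr$, the function $X_p^u$ then encodes the indicator table of $T^h_p=u$. By (4),
$$
G_{p,c}=\sum_{\beta,w,\tilde\beta,\tilde w}g_{p,c}\big(T^h_{p'}(w\beta),T^h_{p''}(\tilde w\tilde\beta)\big)\,e_{\beta w}(M_1)\,e_{\tilde\beta\tilde w}(M_2). \tag{6}
$$
By (5), round $h$ applies to $G_{p,c}\cdot\det(M_3)$ the operator
$$
\Delta^1_{0,\beta'}\Delta^2_{0,\beta''}\Delta^3_{0,1-c}\prod_{i=1}^{r-1}\Big(\sum_{u\in\{0,1\}}\Delta^1_{i,u}\Delta^2_{i,u}\Delta^3_{i,1-u}\Big)=\sum_{w}\Delta^1_{\beta'w}\,\Delta^2_{\beta''w}\,\Delta^3_{\overline{cw}}.
$$
By (1), (2) and (6), the result is $Z_{p,c}=\sum_wT^{h+1}_p(cw)\,e_{cw}(M_3)$. Summing over $c$ proves the claim for $h+1$.

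Equation (6) also shows that $G_{p,c}\cdot\det(M_3)$ lies in $\mathcal C$ whenever it is used. Since differences and $\Theta$ preserve $\mathcal C$, all registers lie in $\mathcal C$ at all times.

Finally, round $h\geq 1$ ends with $Y=\Delta_a\mathrm{Enc}(T^h_{p_0})=T^h_{p_0}(a)$. The next step copies this constant into $O$. Now apply (3). ∎

### B.3 Recursive Construction

**The generator.** Let $\Phi$ be the protected version of $\Psi$. The subtask names are the nodes of $\mathcal V$. Since $q$ is a power of two, these can be identified with all bit strings of a fixed length $O(r^2)$. Let $\mathcal A=\mathbb F^k$, and label a token "accept" exactly when its $O$ component is $1$. Let $B$ be as in Appendix A.4, and set the depth limit to $D'=(\tau+3)r+1$.

On the prompt $x\#v$, the reference generator proceeds as follows.

1. Call $x\#u$ for each of the $B$ nodes $u$ that $\Phi$ reads at $v$.
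2. Interpret an answer $\bot$ from $u$ as $F_0(u)$.
3. Apply the rule of $\Phi$ at $v$ to the answers, and return the result.

**Resources.** A frame performs a constant number of matrix additions, index permutations, determinant evaluations and expander steps, followed by a constant-size table lookup. This takes time and context $\mathrm{poly}(r)=\mathrm{poly}(S)$. Both $B$ and $|\mathcal A|$ are constants, and $D'=D\cdot\mathrm{poly}(S)$.

**Correctness with faults.** Fix $x$ and $\hat f$ with $\varepsilon=\varepsilon_x(\hat f)\le1/2-\gamma$. Put $y_0=F_0$. For $t\ge1$, let $y_t(v)$ be the answer of the guarded run of $\hat f$ on $x\#v$ with depth limit $t$, reading $\bot$ as $F_0(v)$. The guards ensure that this answer exists.

Frames are isolated and $\hat f$ is deterministic. So every call to $x\#u$ with $t$ levels remaining is interpreted as $y_t(u)$, whoever makes it. This includes $t=0$, where the guard answers $\bot$.

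Suppose that $v$ is not mishandled. All answers received by its frame lie in $\mathcal A\cup\{\bot\}$. By induction on the calls, the frame therefore stays within the contexts of $v$ and behaves exactly as the reference frame does. Hence $y_{t+1}(v)=\Phi(y_t)(v)$, and its actual answer is not $\bot$.

It follows that $\mathrm{dist}(y_{t+1},\Phi(y_t))\le\varepsilon$ for every $t$, so Lemmas 7 and 8 apply. The decision from a root name $v$ can be wrong only if $v$ is mishandled or $\Phi(y_{D'-1})(v)\ne F_{D'}(v)$. These events have probabilities at most $\varepsilon$ and $\gamma\varepsilon$. This proves Theorem 1. ∎

**The variant in Remark 2.** The step $\Psi$ does not depend on $x$. The input enters $F_0(u)$ only through the register $A$, whose $\log_2 q$ bits are parities of the bits of $a$. Let the depth guard answer a call to $u$ by $F_0(u)$, and let frames read any remaining $\bot$ as zero. The same proof then applies with prompts that do not contain $x$.

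## C Proof of Theorem 3

Assume $p>0$. Call a root prompt *long* if its run under $f$ invokes at least $30/\varepsilon$ distinct contexts. Choose a random set $\mathcal B$ by including each context independently with probability $\varepsilon/10$.

By Markov's inequality, $\mu(\mathcal B)>\varepsilon$ with probability at most $1/10$. The run from a fixed long prompt avoids $\mathcal B$ with probability at most $e^{-3}$. So with probability at least $1-1/10-e^{-3}>0.85$, it meets $\mathcal B$ and $\mu(\mathcal B)\le\varepsilon$. Averaging over root prompts gives a fixed $\mathcal B$ with $\mu(\mathcal B)\le\varepsilon$ that the run meets with probability at least $0.85p$.

In the single-context case, let $\hat f$ return the wrong answer on $\mathcal B$ and agree with $f$ elsewhere.

In the recursive case, choose a delimiter-free prompt $s^*$ longer than all contexts of the original model, so that $\mu(s^*)=0$. Let $\hat f$ call $s^*$ on every context in $\mathcal B\cup\{s^*\}$, and agree with $f$ elsewhere.

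In both cases the runs of $f$ and $\hat f$ coincide until they first meet $\mathcal B$. From there the first model answers incorrectly and the second never returns. This proves the first statement.

Under the hypotheses of the second statement, $0.85p\le1/2$. So with probability more than $0.4$, the run of $f$ invokes fewer than $h=\lceil30/\varepsilon\rceil$ distinct contexts. In a halting run, no frame repeats a context and no prompt occurs twice on the stack. Such a run therefore makes at most $h+h^2+\dots+h^h$ invocations, which is a constant. Simulate this many invocations from a random root name, and report "unknown" if the run has not finished. This takes polynomial time, never errs, and answers with probability more than $0.4$. ∎

## D Proof of Theorem 4

**The encoding.** Pad $W$ to $2^r$ with $r\ge2$, and view the values in a layer as a table on $\{0,1\}^r$. Set $b=16$ and $\lambda=\gamma^3/(288b)$, and use the system of Lemma 5(b). Then
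$$
N=|\mathcal V|\le q^{6qr}(2q^4r)^2=W^{O(1)}.
$$
We use an absolute constant number $k$ of registers, and take $\mathcal A=\mathbb F^k$. The word $E(T)$ holds $\mathrm{Enc}(T)(M_3)$ in its first register and zero in the others. It is computable in polynomial time.

Suppose a word is within distance $1/2-\gamma/2$ of $E(T)$. By Lemma 6, each application of $\mathrm{Dec}$ at least halves this distance. So $O(\log N)$ applications recover $E(T)$, and (1) then recovers $T$.

**Table operations.** Loading the encoding of a fixed table, copying a register and adding registers are $1$-local steps. For any fixed $\xi\in\{0,1\}^r$, we can also compute the table
$$
T''(a)=T(a\oplus\xi)\,T'(a) \tag{7}
$$
in $r+1$ local steps. The first step reads the two source registers with the matrices reordered, and writes
$$
\mathrm{Enc}(T)(M_1)\;\mathrm{Enc}(T')(M_2)\;\det(M_3)
$$
into a spare register. Then, for $i=0,\dots,r-1$, we apply to that register the operator
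$$
\sum_{c\in\{0,1\}}\Delta^1_{i,\,c\oplus\xi_i}\,\Delta^2_{i,c}\,\Delta^3_{i,1-c}.
$$
Each of these steps uses at most $16$ translations, including the identity, which carries the other registers along. All registers stay in $\mathcal C$. The product of the $r$ operators is $\sum_a\Delta^1_{a\oplus\xi}\Delta^2_a\Delta^3_{\bar a}$. By (1), the result is $\mathrm{Enc}(T'')(M_3)$.

**One circuit layer.** The wires between two layers of $C$ form a bipartite multigraph of maximum degree two. They split into two matchings, each of which extends to a permutation of the addresses. So the next layer has the form
$$
a\mapsto g_a\big(T(\pi(a)),T(\pi'(a))\big)
$$
for permutations $\pi,\pi'$ and Boolean functions $g_a$.

Every permutation of $\{0,1\}^r$ is a composition of $2r-1$ stages, each of which exchanges some of the pairs $\{a,a\oplus\xi\}$ for one unit vector $\xi$ (Beneš, 1965). The stages can be found in time $\mathrm{poly}(W)$. If the fixed table $Q$ marks the exchanged pairs, then a stage sends $T$ to
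$$
a\mapsto T(a\oplus\xi)\,Q(a)+T(a)\,(1-Q(a)).
$$
This takes two operations (7) and a constant number of $1$-local steps.

Each $g_a$ agrees on Boolean inputs with a multilinear polynomial over $\mathbb F$. As $a$ varies, its four coefficients form fixed tables. All gates of the layer can therefore be evaluated by a constant number of further table operations. After clearing the spare registers, we have simulated one layer by $O(r^2)$ local steps.

**Protection.** We now have $O(dr^2)$ steps, each $16$-local, that lead from $E(x)$ to $E(C(x))$ through states in $\mathcal C^k$. Let each layer of $C'$ compute the protected version of one step, with one gate per node. The fan-in and fan-out are at most the constant $B$ of Appendix A.4, and the circuit can be built in polynomial time. Lemma 7 gives the error bound. ∎
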